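\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Mirror Descent with Vanishing Step-sizes:\\ Avoiding Saddle Points on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panageas, Piliouras and Wang showed that gradient descent, mirror descent and proximal point with vanishing step-sizes almost never converge to a strict saddle with invertible Hessian, and later work removed the invertibility assumption. These theorems concern interior points. Mirror descent is designed for constrained problems, where the limit often lies on the boundary. Such a limit is not a fixed point of the dual dynamics, and on a curved boundary a saddle may repel only polynomially in the sum of the step-sizes.

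We extend the theorem to the boundary, for every $C^2$ objective and all vanishing, non-summable step-sizes. On polyhedra, mirror descent and Bregman proximal point avoid all strict saddles. On spectrahedra they avoid the strict saddles at which the constraints are regular, provided that the least eigenvalue of the Hessian along the face of the saddle is nonzero. This covers matrix multiplicative weights, and also gradient descent with lazy projections. The eigenvalue condition cannot be dropped: we give a $C^\infty$ objective with a regular strict saddle that attracts entropic mirror descent from an open set, for every such sequence of step-sizes.
\end{abstract}

\section{Introduction}
A basic guarantee in non-convex optimization is that a randomly initialized first-order method does not converge to a strict saddle. For constant step-sizes this follows from the center-stable manifold theorem \cite{LSJR,PP,LPP}. Panageas, Piliouras and Wang \cite{PPW} treated vanishing step-sizes $\alpha_k=\Omega(1/k)$ for gradient descent, mirror descent, proximal point and manifold descent, at saddles with invertible Hessian. Mu\c{s}at and Boumal \cite{MB} allowed singular Hessians for Euclidean and Riemannian gradient descent and for proximal point. Qiu, Ma, Milzarek and Zhang \cite{QMMZ} obtained such a result for mirror descent, possibly stochastic, with $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

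For mirror descent, these results concern points in the relative interior of the feasible set. They do not apply to a sparse probability vector, a low-rank density matrix, or a point on the surface of a ball. Boundary saddles are known to be avoided by a variant of multiplicative weights with constant steps on products of simplices \cite{PPW2}, and by Euclidean proximal methods at active strict saddles \cite{DD,QMMZ}. In those cases the saddle gives an unstable equilibrium of a smooth system. For mirror descent in general it does not. For example, with a standard mirror map on a ball, every boundary point is a rest point of the mirror flow, whatever the objective \cite[Example 3.1]{DT}.

We prove avoidance on the boundary of polyhedral and curved sets. Call a stationary point $x^*$ a strict saddle if $f$ has negative second derivative along a feasible curve passing through $x^*$. Let $\lambda(x^*)$ be the least eigenvalue of the Hessian along the smallest face containing $x^*$, with $\lambda=+\infty$ at extreme points.

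\begin{theorem}[Informal]\label{informal}
Let $f$ be $C^2$, let $\alpha_k\to0$ and $\sum\alpha_k=\infty$, and initialize at random.
\begin{enumerate}
\item On a polytope, mirror descent and Bregman proximal point, with the entropy or any self-concordant barrier, almost surely avoid all strict saddles.
\item On a bounded spectrahedron, the same methods with the von Neumann entropy, the Tsallis entropy or the log-determinant barrier almost surely avoid all strict saddles where the constraints are regular and $\lambda(x^*)\ne0$. So does gradient descent with lazy projections.
\item The second statement is false without the condition $\lambda(x^*)\neq0$.
\end{enumerate}
\end{theorem}

The saddles may be degenerate and non-isolated, and $f$ is not perturbed or assumed generic. Parts 1 and 2 follow from two theorems about arbitrary convex sets and mirror maps. An interior strict saddle has $\lambda(x^*)<0$, and there we recover the known results for these three methods. We do not consider manifold descent, since the manifolds in \cite{PPW} have no boundary.

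\paragraph*{Organization of the paper.}
Section 2 sets up the problem and Section 3 explains the difficulty and the ideas. Section 4 states the two stable set theorems. Section 5 derives the three parts of Theorem \ref{informal} as Theorems \ref{poly}, \ref{spec} and \ref{counter}. The main technical proof is in Appendix \ref{app:proof}.

\paragraph*{Notation.}
We write $\norm\cdot$ for the Euclidean and operator norms and $\mathbb B(x,\delta)$ for an open ball. A null set is a set of Lebesgue measure zero. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}
Let $\X\subset\R^d$ be closed and convex with nonempty interior; affine constraints are handled by working in the affine hull. Let $\Pi$ be the Euclidean projection onto $\X$, and let $f$ be $C^2$ on a neighborhood of $\X$.

\begin{definition}[Mirror map]
A mirror map is a closed convex function $\Phi:\R^d\to\R\cup\{+\infty\}$ whose domain has closure $\X$, which is strongly convex on bounded sets, and which satisfies $\Phi(x)/\norm x\to\infty$ as $\norm x\to\infty$. We put
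\[
M(y)=\nabla\Phi^*(y)=\operatorname{argmax}_x\{\ip yx-\Phi(x)\}.
\]
\end{definition}
The map $M$ is continuous. For each bounded set there is $\mu>0$ such that
\begin{equation}\label{mono}
\ip{y-y'}{M(y)-M(y')}\ge\mu\norm{M(y)-M(y')}^2
\end{equation}
whenever $M(y)$ and $M(y')$ lie in that set. Hence $M$ is Lipschitz on a ball around $y$, with radius and constant depending only on a bound for $\norm{M(y)}$.

\begin{definition}[Methods]
Fix $\iota\in\{0,1\}$. A trajectory is a sequence satisfying
\begin{equation}\label{method}
y_{k+1}=y_k-\alpha_k\nabla f(x_{k+\iota}),\qquad x_k=M(y_k).
\end{equation}
The method \emph{avoids} a set if the points $y_0$ from which some trajectory has $\lim x_k$ in that set form a null set.
\end{definition}
If $\Phi$ is differentiable in the interior and its gradient blows up at the boundary, then $y_k=\nabla\Phi(x_k)$. In that case $\iota=0$ is mirror descent, $\iota=1$ is the optimality condition of Bregman proximal point, and a null set of $y_0$ gives a null set of $x_0$. If $\Phi=\frac12\norm\cdot^2$ on $\X$, then $M=\Pi$ and $\iota=0$ is gradient descent with lazy projections, or dual averaging \cite{Nes09}. For $\X=\R^d$ this choice gives ordinary gradient descent and proximal point.

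\paragraph*{Standing assumptions.}
The step-sizes are positive, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. For $\iota=0$, the avoidance results also assume, as in \cite{MB}, that preimages of null sets under each map $y\mapsto y-\alpha_k\nabla f(M(y))$ are null. This holds if $\alpha_k\operatorname{Lip}(\nabla f\circ M)<1$. Nothing more is assumed for $\iota=1$.

\begin{definition}[Strict saddle]
A point $x^*\in\X$ is stationary if $\ip{\nabla f(x^*)}{x-x^*}\ge0$ for all $x\in\X$. It is a strict saddle if, in addition, some $C^2$ curve $\gamma:(-1,1)\to\X$ has $\gamma(0)=x^*$ and $(f\circ\gamma)''(0)<0$. We write
\[
F(x)=\{v:x\pm\epsilon v\in\X\text{ for some }\epsilon>0\},\qquad
\lambda(x)=\inf\{\ip{\nabla^2f(x)v}v:v\in F(x),\ \norm v=1\}.
\]
\end{definition}
In the interior this is the usual notion of strict saddle.

\begin{remark}
The curve must be feasible on both sides of $x^*$. Take $f(a,b)=\frac12a^2+2ab-\frac12b^2$ on the quadrant, with the entropy. A step of mirror descent multiplies $b/a$ by $e^{-\alpha_k(a-3b)}$ and multiplies $a$ by at most $e^{-\alpha_ka}$. So the wedge $0<3b<a$ converges to the origin, although $f(0,b)=-b^2/2$. A similar example for projected gradient descent is in \cite{NLR}.
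\end{remark}

The dual iterates may be unbounded, so we use Minty's parametrization \cite{Min} of the graph of $\partial\Phi/t$. Put
\[
t_k=1+\sum_{j<k}\alpha_j,\qquad p_k=x_k+\frac{y_k}{t_k},\qquad
J_t(p)=\operatorname{argmin}_x\Big\{\frac{\Phi(x)}t+\frac12\norm{x-p}^2\Big\}.
\]
Then $M(y)=J_t(M(y)+y/t)$ for all $y$ and $t$. The maps $J_t$ are $1$-Lipschitz and converge to $\Pi$ (Theorem \ref{moreau}). For a stationary point $x^*$ we always write $p^*=x^*-\nabla f(x^*)$.

\begin{lemma}\label{limit}
If $x_k\to x^*$, then $x^*$ is stationary and $p_k\to p^*$.
\end{lemma}
\begin{proof}
Summing (\ref{method}) gives $y_k/t_k\to-\nabla f(x^*)$. Passing to the limit in $x_k=J_{t_k}(p_k)$ gives $x^*=\Pi(x^*-\nabla f(x^*))$, which is stationarity.
\end{proof}

\section{Intuition and Overview}
Let $\X$ be the unit disk with coordinates $(\theta,\zeta)$, viewed as the real $2\times2$ density matrices. The von Neumann entropy gives $M(y)=\tanh(\norm y)\,y/\norm y$. Take $f=-\zeta-\frac h2\theta^2$ and $x^*=(0,1)$. The second derivative of $f$ along the circle is $1-h$, so $x^*$ is a local minimum for $h<1$ and a strict saddle for $h>1$. Near $x^*$ we have $y^\zeta_k\approx t_k$ and $\theta_k\approx y_k^\theta/t_k$. Therefore
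\[
y^\theta_{k+1}\approx\Big(1+\frac{h\alpha_k}{t_k}\Big)y^\theta_k,\qquad \theta_k\approx\text{const}\cdot t_k^{\,h-1}.
\]
The method detects the correct threshold $h=1$, but only on the time scale $\log t_k$. For $\alpha_k=1/k$ the effective step-size is $1/(k\log k)$ and the repulsion is a power of $\log k$.

Along a flat face the method still moves on the time scale $t_k$. At a point with both flat and curved directions, such as a density matrix of intermediate rank, the two scales interact. An error that is small on the fast scale can then be much larger than the repulsion on the slow one.

\subsection{Technical Overview}
We compare pairs of trajectories and find a quantity that grows without bound once it is positive. Differences of trapped trajectories must then avoid a cone, so these trajectories lie on Lipschitz graphs. Describing invariant cones by indefinite quadratic forms is classical \cite{Lew}.

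If there is negative curvature along the face, we work on the fast scale and a fixed quadratic form suffices. If the Hessian is positive definite along the flat directions, the instability is slow, and we must show that the fast variables do not disturb it. We use a composite Lyapunov function, as in singular perturbation theory \cite{KKO}. However, the flat directions rotate, their number can change, and intermediate time scales can occur, so we do not split the iterates into fast and slow coordinates. We use instead the energy $\ip{y_k-y_k'}{p_k-p_k'}/t_k$.

The derivative of this energy contains the velocity of the trajectory in logarithmic time, for which we have no uniform bound. Two observations control it. First, the Hessian of the Moreau envelope is positive semidefinite, so Glaeser's inequality \cite{Gla} bounds its derivative by its square root. Second, the squared velocity is paid for by the decrease of
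\[
N_k=t_k\ip{DM(y_k)\nabla f(x_k)}{\nabla f(x_k)}.
\]
Weighting the energy by $1+L(N_k+N_k')$, for a large constant $L$, then absorbs the error.

\section{Stable Set Theorems on the Boundary}
Let $x^*$ be stationary. We say that $x^*$ has a \emph{thin stable set} if there are $\delta>0$ and null sets $W_0,W_1,\dots$ such that every trajectory with $\limsup_k\norm{p_k-p^*}<\delta$ has $y_K\in W_K$ for some $K$.

\begin{theorem}[Flat directions]\label{flat}
Let $x^*$ be stationary and let $F$ be a subspace with the following property.
\begin{itemize}
\item[\rm(F)] If $\tau_j\to\infty$, $M$ is differentiable at $\bar y_j$, and $M(\bar y_j)+\bar y_j/\tau_j\to p^*$, then every limit point of $DM(\bar y_j)$ has range $F$.
\end{itemize}
If $\ip{\nabla^2f(x^*)v}v<0$ for some $v\in F$, then $x^*$ has a thin stable set.
\end{theorem}

\begin{theorem}[Curved directions]\label{curved}
Let $x^*$ be a strict saddle with the following property.
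\begin{itemize}
\item[\rm(S)] On some ball around $p^*$, the maps $J_t$ are $C^3$ for large $t$, with derivatives up to order three bounded uniformly in $t$.
\end{itemize}
Then $\Pi$ is $C^2$ near $p^*$. If $\nabla^2f(x^*)$ is positive definite on $\ker(I-D\Pi(p^*))$, in particular if this kernel is $\{0\}$, then $x^*$ has a thin stable set.
\end{theorem}

Both (F) and (S) are conditions on $\Phi$ and the point $p^*$ alone. We verify them in Section 5. Theorem \ref{curved} is proved in Appendix \ref{app:proof}. Both proofs end with the following observation.

\begin{lemma}\label{cone}
Let $V$ be a quadratic form on $\R^d$ that takes a positive value. If $V(a-b)\le0$ for all $a,b\in S$, then $S$ is null.
\end{lemma}
\begin{proof}
Let $V(e)>0$. The closed cone $\{V\le0\}$ meets $\R e$ only at $0$. On this cone, the norm of a vector is therefore at most a constant times the norm of its projection to $e^\perp$. So $S$ is a Lipschitz graph over a subset of $e^\perp$.
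\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
The matrices $DM(\bar y_j)$ in (F) are symmetric, positive semidefinite and eventually bounded by $1/\mu$. The set of all their limit points is compact. Let $\mathcal P$ be its convex hull. Every $P\in\mathcal P$ vanishes on $F^\perp$ and satisfies $\ip{Pw}w\ge c\norm w^2$ for $w\in F$.

Let $H=\nabla^2f(x^*)$ and let $H_F$ be its compression to $F$. Write $w=w^1+w^0+w^\perp$ according to $\R^d=\operatorname{range}H_F\oplus\ker H_F\oplus F^\perp$. For $\eta\in(0,1)$ put
\[
V(w)=-\ip{w^1}{H_F^{-1}w^1}-\eta^{-2}\norm{w^0}^2-\eta^2\norm{w^\perp}^2 .
\]
This form takes a positive value because $H_F$ has a negative eigenvalue. For $P\in\mathcal P$ we have $Pw=P(w^1+w^0)\in F$, so
\[
-\ip{\nabla V(w)}{HPw}=2\ip{w^1}{Pw}+2\eta^2\ip{w^\perp}{HPw}.
\]
If $V(w)\ge0$, then $\norm{w^0}\le C\eta\norm{w^1}$ and $\eta\norm{w^\perp}\le C\norm{w^1}$, and the right side is at least $(2c-C\eta)\norm{w^1}^2$. Fixing $\eta$ small, we obtain
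\begin{equation}\label{flatcone}
-\ip{\nabla V(w)}{HPw}\ge c\norm w^2\quad\text{and}\quad\norm{Pw}\ge c\norm w\qquad\text{if }V(w)\ge0,\ P\in\mathcal P.
\end{equation}

Fix $\epsilon>0$ small relative to these constants. By (F) and (\ref{mono}) there is $\rho>0$ such that, for small $\delta$ and large $k$, the bound $\norm{p_k-p^*}\le\delta$ puts $DM$ within $\epsilon$ of $\mathcal P$ almost everywhere on $\mathbb B(y_k,3\rho)$. For large $K$, let $W_K$ be the set of values $y_K$ of trajectories with $\norm{p_k-p^*}\le\delta$ for all $k\ge K$.

Take two such trajectories and put $w_k=y_k-y_k'$ and $v_k=x_k-x_k'$. If $\norm{w_k}\le2\rho$, the mean value theorem applied to mollifications of $M$ gives $P_k\in\mathcal P$ with $\norm{v_k-P_kw_k}\le\epsilon\norm{w_k}$. Also $\norm{w_{k+1}-w_k}\le C\alpha_k\norm{w_k}$, for either value of $\iota$. So for small $\delta$ and large $K$, as long as $\norm{w_k}\le\rho$,
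\[
\norm{w_{k+1}-w_k+\alpha_kHP_{k+\iota}w_k}\le C\epsilon\alpha_k\norm{w_k}.
\]
If also $V(w_k)>0$, then (\ref{flatcone}) gives $V(w_{k+1})\ge(1+c\alpha_k)V(w_k)$.

Suppose $\norm{w_K}\le\rho$ and $V(w_K)>0$. Since $\sum\alpha_k=\infty$, some $k$ has $\rho<\norm{w_k}\le2\rho$ and $V(w_k)>0$. Then $\norm{v_k}\ge c\rho$ by (\ref{flatcone}). But $\norm{v_k}\le\norm{p_k-p_k'}\le2\delta$, which is a contradiction for small $\delta$. By Lemma \ref{cone}, every subset of $W_K$ of diameter at most $\rho$ is null. Hence $W_K$ is null.
\end{proof}

The passage to a global statement is the covering argument of \cite{PP,LPP}, applied to the points $p^*$.

\begin{corollary}\label{global}
Both methods (\ref{method}) avoid the set of all stationary points that have a thin stable set.
\end{corollary}
\begin{proof}
Countably many of the balls $\mathbb B(p^*,\delta)$ cover all the corresponding points $p^*$. By Lemma \ref{limit}, a trajectory converging to one of these stationary points has $\lim p_k$ in one of the chosen balls. So $y_K\in W_K$ for one of countably many null sets. For $\iota=0$, the set of such $y_0$ is null by the standing assumption. For $\iota=1$, the identity $y_k=y_{k+1}+\alpha_k\nabla f(M(y_{k+1}))$ makes $y_0$ a locally Lipschitz function of $y_K$, and such functions preserve null sets.
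\end{proof}

\section{Applications}
Each avoidance statement below holds for both $\iota=0$ and $\iota=1$. By Corollary \ref{global}, it is enough to check the hypotheses of Theorem \ref{flat} or Theorem \ref{curved}.

\subsection{Gradient Descent with Lazy Projections}
\begin{theorem}\label{lazy}
Let $\Phi=\frac12\norm\cdot^2$ on $\X$. The methods avoid the set of strict saddles $x^*$ for which $\Pi$ is $C^3$ near $p^*$ and one of the following holds, where $F=\ker(I-D\Pi(p^*))$:
\begin{enumerate}
\item $\nabla^2f(x^*)$ is positive definite on $F$;
\item $\nabla^2f(x^*)$ has a negative direction in $F$, and $\dim\ker(I-D\Pi(p))$ is constant near $p^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $J_t(p)=\Pi(tp/(t+1))$, which gives (S) and the first case. For the second, let $p=M(y)+y/t$. By Lemma \ref{geom}(a), $DM(y)$ is obtained from $D\Pi(tp/(t+1))$ by replacing each eigenvalue $r$ with $r/(1+t(1-r))$. The eigenvalues other than $1$ stay away from $1$, because the dimension of the kernel is constant. So $DM(y)$ converges to the orthogonal projector onto $F$, which gives (F).
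\end{proof}
For example, suppose that $\partial\X$ is $C^4$ with principal curvatures $\kappa_i>0$. At a stationary point with $\nabla f(x^*)\neq0$, the map $\Pi$ is $C^3$ near $p^*$, and $D\Pi(p^*)$ has eigenvalues $0$ and $(1+\kappa_i\norm{\nabla f(x^*)})^{-1}$. Thus $F=\{0\}$, and all such strict saddles are avoided.

\subsection{Mirror Descent and Proximal Point on Polyhedra}
Let $\X=\{x:\ell_i(x)\ge0,\ i=1,\dots,m\}$, where $\ell_i(x)=\ip{a_i}x-b_i$ and $a_i\ne0$.

\begin{theorem}\label{poly}
Suppose that the mirror map is of one of the following types.
\begin{enumerate}
\item $\Phi=\Psi+\sum_i\phi_i\circ\ell_i$, where $\Psi\in C^2(\R^d)$ and $\phi_i\in C^2(0,\infty)$ are convex, $\phi_i'(0+)=-\infty$ and $\phi_i''(0+)=+\infty$.
\item $\X$ is bounded and $\Phi$ is a self-concordant barrier for $\X$.
\end{enumerate}
Then the methods avoid the set of all strict saddles.
\end{theorem}
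No constraint qualification or strict complementarity is required.
\begin{proof}
Let $x^*$ be a strict saddle with curve $\gamma$, and let $F=F(x^*)$. The normals $a_i$ of the active constraints span $F^\perp$. Each active $\ell_i\circ\gamma$ is minimal at $0$, so $v=\gamma'(0)\in F$. The function $\ip{\nabla f(x^*)}{\gamma(\cdot)}$ is also minimal at $0$, so $\ip{\nabla f(x^*)}{\gamma''(0)}\ge0$. Hence $\ip{\nabla^2f(x^*)v}v<0$.

It remains to check (F). The point $x=M(y)$ is interior and $P=DM(y)=\nabla^2\Phi(x)^{-1}$. We claim that, as $x\to x^*$,
\[
\ip{Pa_i}{a_i}\to0\ \text{ for active }i,\qquad \ip{\nabla^2\Phi(x)w}w\le C\norm w^2\ \text{ for }w\in F.
\]
For the first type, $\nabla^2\Phi\succeq\phi_i''a_ia_i^\top$ gives $\ip{Pa_i}{a_i}\le1/\phi_i''(\ell_i(x))$, and the active terms of $\nabla^2\Phi$ vanish on $F$. For the second type, Theorem \ref{sc} gives $\ip{Pa_i}{a_i}\le\ell_i(x)^2$. It also gives the other bound, since $x\pm w$ are interior for all $w\in F$ of a fixed small length.

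By Cauchy--Schwarz, $\ip{Pw}w\ge c\norm w^2$ on $F$. So every limit of $P$ vanishes on $F^\perp$ and is positive definite on $F$.
\end{proof}

\subsection{Mirror Descent and Proximal Point on Spectrahedra}
Let $\mathbb S$ be the symmetric matrices with a given block-diagonal pattern. Let $X(x)=X_0+\A x\in\mathbb S$, with $\A$ linear and injective. Assume that $\X=\{x:X(x)\succeq0\}$ is bounded and that $X(x)\succ0$ for some $x$. We consider
\begin{equation}\label{kernels}
\Phi(x)=\operatorname{tr}\phi(X(x)),\qquad \phi(s)=s\log s-s,\quad-\log s,\quad\text{or}\quad-s^q/q\ \ (0<q<1).
\end{equation}
Let $x^*$ be stationary and let $Q$ be the projector onto $\ker X(x^*)$. Then $F(x^*)=\{v:(\A v)Q=0\}$. The KKT conditions give $\nabla f(x^*)=\A^*\Lambda$ for some $\Lambda=Q\Lambda Q\succeq0$ in $\mathbb S$. We use three regularity conditions, of which the first two are standard \cite{AHO}.
\begin{itemize}
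\item[(R1)] Nondegeneracy: $v\mapsto Q(\A v)Q$ maps $\R^d$ onto $Q\mathbb SQ$.
\item[(R2)] Strict complementarity: $\Lambda$ is positive definite on $\ker X(x^*)$.
\item[(R3)] $\dim F(x)=\dim F(x^*)$ for all $x\in\X$ near $x^*$ with $\operatorname{rank}X(x)=\operatorname{rank}X(x^*)$.
\end{itemize}

\begin{theorem}\label{spec}
Let $\Phi$ be as in (\ref{kernels}), or let $\Phi=\frac12\norm\cdot^2$ on $\X$. The methods avoid the set of strict saddles that satisfy {\rm(R1)}, {\rm(R2)} and $\lambda(x^*)>0$. They also avoid the set of strict saddles that satisfy {\rm(R1)--(R3)} and $\lambda(x^*)<0$.
\end{theorem}
\begin{proof}
\emph{Condition {\rm(S)}.} We use the implicit function theorem, much as in the study of the central path \cite{Hal}. Let $\psi=(\phi')^{-1}$ and define
\[
(a_t(s),b_t(s))=\begin{cases}(s,\ \phi'(s)/t),&\operatorname{Re}s>0,\\(\psi(ts),\ s),&\operatorname{Re}s<0.\end{cases}
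\]
These functions are holomorphic off the imaginary axis. They converge there locally uniformly, at rate $O(1/t)$, to $(a_\infty,b_\infty)$, which equals $(s,0)$ on the right and $(0,s)$ on the left. By (R2), the matrix $S^*=X(x^*)-\Lambda$ is invertible. By Cauchy's formula, the maps
\[
G_t(x,S)=\big(X(x)-a_t(S),\ x+\A^*b_t(S)\big)
\]
converge to $G_\infty$ near $(x^*,S^*)\in\R^d\times\mathbb S$, with all derivatives and at rate $O(1/t)$. Since $\phi'(a_t(s))=tb_t(s)$ for real $s$, the equation $G_t(x,S)=(0,p)$ implies $x=J_t(p)$. For $t=\infty$ it implies $x=\Pi(p)$. Moreover $G_\infty(x^*,S^*)=(0,p^*)$.

Take an eigenbasis of $S^*$ and label its vectors $+$ or $-$ by the sign of the eigenvalue. By Theorem \ref{dk}, the equation $DG_\infty(x^*,S^*)[v,W]=(0,\pi)$ reads
\begin{equation}\label{lin}
\A v=(\vartheta_{ij}W_{ij}),\qquad v+\A^*\big((1-\vartheta_{ij})W_{ij}\big)=\pi,
\end{equation}
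where $\vartheta_{ij}$ is $1$ on the block $++$, is $0$ on the block $--$, and lies in $(0,1)$ on the mixed blocks. Consequently
\begin{equation}\label{pair}
\ip v{\pi-v}=\sum_{i,j}\vartheta_{ij}(1-\vartheta_{ij})W_{ij}^2.
\end{equation}
If $\pi=0$, this forces $v=0$. Then $W=QWQ$ and $\A^*W=0$, so $W=0$ by (R1). Thus $DG_\infty(x^*,S^*)$ is invertible. For large $t$, the maps $G_t$ therefore have local inverses on a common neighborhood of $(0,p^*)$, with uniformly bounded derivatives of each order. This proves (S), and shows that $\Pi$ is smooth near $p^*$, with $D\Pi(p^*)\pi=v$ in (\ref{lin}).

Next we show that
\begin{equation}\label{kernel}
\ker(I-D\Pi(p^*))=F(x^*).
\end{equation}
If $\pi=v$, then (\ref{pair}) shows that the mixed blocks of $W$ vanish, so $(\A v)Q=0$. Conversely, if $v\in F(x^*)$, then $\ip{\nabla f(x^*)}v=0$ and $\Pi(p^*+\epsilon v)=x^*+\epsilon v$ for small $\epsilon$. This proves (\ref{kernel}), and Theorem \ref{curved} covers the case $\lambda(x^*)>0$.

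\emph{Condition {\rm(F)}.} Assume (R3). Consider a sequence with $t\to\infty$ and $p\to p^*$; we omit its index. Let $(x,S)=G_t^{-1}(0,p)$. The corresponding value of $DM$ is $\nabla^2\Phi(x)^{-1}$. Suppose that it converges to $P$. In an eigenbasis of $S$,
\[
\ip{\nabla^2\Phi(x)v}v=\sum_{i,j}\Gamma_{ij}(\A v)_{ij}^2,
\]
where $\Gamma_{ij}$ is the divided difference of $\phi'$ at the eigenvalues of $X(x)$. These weights are bounded on the block $++$, are of exact order $t$ on the mixed blocks, and tend to infinity on the block $--$. For fixed $w$, the sum is bounded at $v=\nabla^2\Phi(x)^{-1}w$. Hence $(\A Pw)Q=0$, that is, $\operatorname{range}P\subset F(x^*)$.

Now let $0\ne v\in F(x^*)$. It suffices to find $\tilde v\to v$ with $\ip{\nabla^2\Phi(x)\tilde v}{\tilde v}$ bounded, because Cauchy--Schwarz then gives $\ip{Pv}v>0$. The point $(\hat x,\hat S)=G_\infty^{-1}(0,p)$ is within $O(1/t)$ of $(x,S)$. Let $\hat Q$ and $\tilde Q$ project onto the negative eigenspaces of $\hat S$ and $S$, so that $\hat Q-\tilde Q=O(1/t)$. The spaces $F(\hat x)=\{w:(\A w)\hat Q=0\}$ have constant dimension by (R3), so they converge to $F(x^*)$. Choose $\hat v\in F(\hat x)$ with $\hat v\to v$. Then $(\A\hat v)\tilde Q=O(1/t)$. Since (R1) persists uniformly for projectors near $Q$, there is $\tilde v=\hat v+O(1/t)$ with $\tilde Q(\A\tilde v)\tilde Q=0$. For this vector the sum is $O(1)+O(t\cdot t^{-2})$. This proves (F) with $F=F(x^*)$.

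\emph{The Euclidean mirror map.} We have shown that $\Pi$ is smooth near $p^*$. The proof of (\ref{kernel}) applies at each nearby $p$ and gives $\ker(I-D\Pi(p))=F(\Pi(p))$, where $X(\Pi(p))$ has constant rank. So Theorem \ref{lazy} gives both claims.
\end{proof}

The following case includes matrix multiplicative weights \cite{TRW}.

\begin{corollary}
Let $\X=\{X\succeq0:\operatorname{tr}X=1\}$, with $\Phi$ as in (\ref{kernels}). The methods avoid all strict saddles with $\lambda<0$, and all strictly complementary strict saddles with $\lambda>0$. The latter include every strictly complementary strict saddle of rank one.
\end{corollary}
\begin{proof}
Condition (R1) holds everywhere, and rank-one matrices are extreme points. So only the first claim needs proof, and we check (F) without (R2). Let $X\to X^*$ through the interior. Label an eigenvalue of $X$ by $-$ if it tends to zero, and by $+$ otherwise. The weights $\Gamma_{ij}$ are bounded on the block $++$ and tend to infinity elsewhere, so again $\operatorname{range}P\subset F(X^*)$. For $\tilde v$, take the $++$ block of $v$ and subtract the multiple of the identity on that block which makes the trace zero.
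\end{proof}

\subsection{An Attracting Strict Saddle}
Let $\X=[-1,1]^3\times\{\theta^2+\zeta^2\le1\}$, with coordinates $(s,u,\theta,\zeta)$, where $u\in\R^2$. This is the spectrahedron with blocks $\frac{1\pm s}2$, $\frac{1\pm u_i}2$ and $\frac12\left(\begin{smallmatrix}1+\zeta&\theta\\\theta&1-\zeta\end{smallmatrix}\right)$. For the entropy, $M$ acts by $\tanh$ on the first three coordinates and by $y\mapsto\tanh(\norm y)y/\norm y$ on the last two.

\begin{theorem}\label{counter}
There is $f\in C^\infty(\R^5)$ with a strict saddle $x^*\in\X$ that satisfies {\rm(R1)--(R3)} and $\lambda(x^*)=0$, and has the following property. For all positive step-sizes with $\alpha_k\to0$ and $\sum\alpha_k=\infty$, entropic mirror descent converges to $x^*$ from a nonempty open set of initial points.
\end{theorem}
\begin{proof}
Let $\Omega=6\sqrt2\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $D=\operatorname{diag}(\frac{21}2,-\frac92)$. For $s>0$ let $O(s)=\exp(\Omega/s)$, which is a rotation, and put
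\[
f=-\zeta-\theta^2+\int_0^sr^2e^{-1/r}\,dr+\tfrac12e^{-1/s}\ip{DO(s)u}{O(s)u}+3e^{-1/(2s)}\,\theta\,(O(s)u)_1 .
\]
For $s\le0$ put $f=-\zeta-\theta^2$. The extra terms vanish to infinite order at $s=0$, so $f$ is smooth. The point $x^*=(0,0,0,0,1)$ is stationary and satisfies (R1)--(R3). The Hessian vanishes on $F(x^*)=\R^3\times\{0\}$. Along the unit circle the second derivative of $f$ is $-1$, so $x^*$ is a strict saddle.

Put $\beta_k=\alpha_k/t_k$ and introduce
\[
\chi_k=t_ke^{-1/s_k},\qquad U_k=e^{1/(2s_k)}O(s_k)y_k^u,\qquad Z_k=(U_k,y_k^\theta)\in\R^3.
\]
Suppose that $s_k>0$, $\frac12\le\chi_k\le2$, $\norm{Z_k}\le1$ and $|y_k^\zeta-t_k|\le1$. The following estimates are uniform under these conditions as $k\to\infty$. First,
\[
s_k\sim1/\log t_k,\qquad y_k^u=O(t_k^{-1/2}),\qquad u_k=y_k^u+o(\norm{y^u_k}),\qquad\theta_k=(1+o(1))\,y_k^\theta/t_k .
\]
Hence $\partial_sf(x_k)=s_k^2\chi_k/t_k+O(s_k^{-2}t_k^{-2})$, and the first term dominates. So $s_{k+1}>0$ and
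\begin{equation}\label{clock}
\frac1{s_{k+1}}-\frac1{s_k}=\beta_k(\chi_k+o(1)),\qquad\log\chi_{k+1}-\log\chi_k=\beta_k(1-\chi_k+o(1)).
\end{equation}
In one step, the matrix $e^{1/(2s)}O(s)$ is therefore multiplied by $I+\beta_k\chi_k(\frac12I+\Omega)+o(\beta_k)$. With $e_1=(1,0)^\top$, the updates of $y^u$ and $y^\theta$ become
\begin{align*}
U_{k+1}&=U_k-\beta_k\big(\chi_k(D-\tfrac12I-\Omega)U_k+3y_k^\theta e_1+o(\norm{Z_k})\big),\\
y_{k+1}^\theta&=y_k^\theta-\beta_k\big(3\chi_k(U_k)_1-2y_k^\theta+o(\norm{Z_k})\big).
\end{align*}
Thus $\norm{Z_{k+1}-(I-\beta_kB)Z_k}\le\beta_k(C|\chi_k-1|+o(1))\norm{Z_k}$, where
\[
B=\begin{pmatrix}10&6\sqrt2&3\\-6\sqrt2&-5&0\\3&0&-2\end{pmatrix},\qquad\det(rI-B)=(r-1)^3 .
\]
Choose a norm $\norm\cdot_*\ge\norm\cdot$ in which $I-\beta B$ has operator norm at most $1-\beta/2$ for small $\beta>0$. For small $\eta$ and large $K$, the conditions
\[
s_k>0,\qquad|\log\chi_k|<\eta,\qquad\norm{Z_k}_*<1,\qquad|y_k^\zeta-t_k|<1
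\]
pass from $k$ to $k+1$ for all $k\ge K$. Indeed, $\norm{Z_k}_*$ does not increase and $y_k^\zeta-t_k$ is constant. By (\ref{clock}), $\log\chi_k$ moves by less than $\eta/2$, and it moves toward $0$ when $|\log\chi_k|\ge\eta/2$. These conditions imply $x_k\to x^*$.

At $k=K$ they define a nonempty open set of $y_K$. Each update map is a bounded continuous perturbation of the identity, so it is surjective by Brouwer's theorem. The corresponding set of $y_0$ is thus nonempty and open. So is its image under $M$, which is a homeomorphism onto the interior of $\X$.
\end{proof}

\section{Conclusion}
We extended the avoidance theorem of \cite{PPW} for gradient descent, mirror descent and proximal point to saddles on the boundary. On polyhedra, mirror descent with the usual barriers avoids every strict saddle. On spectrahedra, a regular strict saddle can attract a set of positive measure only if the Hessian along its face is positive semidefinite and singular, and this does happen. As in \cite{PPW}, the results restrict the possible limits and do not assert that the iterates converge. We do not know whether Theorem \ref{counter} has an analytic counterpart, or whether strict complementarity can be removed from Theorem \ref{spec}.

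\appendix
\section{Statements of Theorems Used}
\begin{theorem}[Moreau envelope; {\cite[Chapter II]{Bre}}]\label{moreau}
The maps $J_t$ and $I-J_t$ are $1$-Lipschitz, $I-J_t$ is the gradient of a convex function, and $J_t\to\Pi$ pointwise as $t\to\infty$. Also $I-\Pi$ is the gradient of $\frac12\operatorname{dist}(\cdot,\X)^2$.
\end{theorem}
\begin{theorem}[{\cite[Theorems 4.1.5 and 4.2.5]{Nes04}}]\label{sc}
Let $\Phi$ be a $\nu$-self-concordant barrier for $\X$, let $x$ be interior, and put $\norm v_x^2=\ip{\nabla^2\Phi(x)v}v$. If $\norm v_x<1$, then $x+v$ is interior. If $x\pm v$ are both interior, then $\norm v_x\le\nu+2\sqrt\nu$.
\end{theorem}
\begin{theorem}[Daleckii--Krein; {\cite[Theorem V.3.3]{Bha}}]\label{dk}
Let $S$ be symmetric with eigenvalues $s_i$, and let $a$ be $C^1$ near them. In an eigenbasis of $S$, the derivative of $S\mapsto a(S)$ multiplies the entry $(i,j)$ by $(a(s_i)-a(s_j))/(s_i-s_j)$, read as $a'(s_i)$ if $s_i=s_j$.
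\end{theorem}

\section{Proof of Theorem \ref{curved}}\label{app:proof}
By (S) and the Arzel\`a--Ascoli theorem, $J_t\to\Pi$ in $C^2$ near $p^*$. Put
\[
H=\nabla^2f(x^*),\quad z^*=-\nabla f(x^*),\quad R=D\Pi(p^*),\quad E=I-R,\quad A=E+HR .
\]
The matrices $E$ and $R$ are symmetric and positive semidefinite, and $H$ is positive definite on $\ker E$.

\subsection{The limiting linear system}
In logarithmic time, the difference $\pi$ of two trajectories formally satisfies $E\dot\pi=-A\pi$. We first construct a quadratic form that grows along this system.

\begin{lemma}\label{linear}
There are a symmetric matrix $Y$ and constants $\kappa,\lambda_0,c_0>0$ such that the form $V(\pi)=\ip{YE\pi}{E\pi}-\kappa\ip{E\pi}\pi$ takes a positive value, and
\[
-2\ip{(YE-\kappa I)\pi}{A\pi}\ge2\lambda_0V(\pi)+c_0\norm\pi^2\qquad\text{for all }\pi .
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the curve of the strict saddle, and put $v=\gamma'(0)$ and $b=\gamma''(0)$. Stationarity gives $\ip{z^*}v=0$. Expand the inequality
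\[
\operatorname{dist}(p^*+s\pi,\X)^2\le\norm{p^*+s\pi-\gamma(s)}^2
\]
in $s$. The terms of order zero and one agree. The terms of order two give $\ip{E\pi}\pi\le\norm{\pi-v}^2-\ip{z^*}b$, that is,
\[
2\ip\pi v-\ip{R\pi}\pi\le\norm v^2-\ip{z^*}b\qquad\text{for all }\pi .
\]
Hence $v\perp\ker R$, so $v=R\pi$ for some $\pi\in\operatorname{range}R$. For this $\pi$ the inequality says $\ip{E\pi}{R\pi}\le-\ip{z^*}b$. Therefore $\ip{A\pi}{R\pi}\le(f\circ\gamma)''(0)<0$.

Consider the symmetric operators $R(A+rE)=RHR+(1+r)ER$ on $\operatorname{range}R$. At $r=0$ there is a negative eigenvalue. On this space $ER$ is positive semidefinite with kernel $\ker E$, where $RHR$ is positive definite. So the operator is positive definite for large $r$, and it is singular for some $r>0$. Take $\pi\neq0$ in its kernel and put $b'=(A+rE)\pi\in\ker R$. Since $(A+rE)b'=(1+r)b'$, the nonzero vector $\bar\pi=\pi-b'/(1+r)$ satisfies $A\bar\pi=-rE\bar\pi$.

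Write vectors and matrices in blocks for $\R^d=\ker E\oplus\operatorname{range}E$, with indices $0$ and $1$. Then $A_{00}=H_{00}\succ0$. Use the linear coordinates $a=\pi_0+A_{00}^{-1}A_{01}\pi_1$ and $u=E_{11}\pi_1$. In these coordinates,
\[
A\pi=(A_{00}a,\ A_{10}a+Gu),\qquad G=(A_{11}-A_{10}A_{00}^{-1}A_{01})E_{11}^{-1}.
\]
The vector $\bar\pi$ has $a=0$, so it gives an eigenvector of $G$ with eigenvalue $-r$.

Choose $\lambda_0\in(0,r)$ such that $G+\lambda_0I$ has no eigenvalue on the imaginary axis. Solving Lyapunov's equation on its stable and unstable subspaces gives a symmetric $Q$ with $-2\ip{Qu}{(G+\lambda_0I)u}\ge\norm u^2$. On the eigenvector above, this forces $\ip{Qu}u>0$. Define the symmetric matrix $Y$ by
\[
Y_{00}=0,\qquad Y_{01}=-\kappa A_{00}^{-1}A_{01}E_{11}^{-1},\qquad Y_{11}=Q+\kappa E_{11}^{-1}.
\]
Then $(YE-\kappa I)\pi=(-\kappa a,Qu)$ and $V(\pi)=\ip{Qu}u$. It follows that
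\[
-2\ip{(YE-\kappa I)\pi}{A\pi}-2\lambda_0V(\pi)\ge2\kappa\ip{A_{00}a}a-2\ip{Qu}{A_{10}a}+\norm u^2 .
\]
The right side is positive definite for large $\kappa$.
\end{proof}

\subsection{The Hessian of the Moreau envelope}
Put $z_t(p)=p-J_t(p)$ and $E_t(p)=Dz_t(p)$. Since $z_t$ is a gradient, $\ip{DE_t[a]b}{b'}$ is symmetric in $a,b,b'$.

\begin{lemma}\label{geom}
The following hold for $p$ near $p^*$ and large $t$.
\begin{itemize}
\item[\rm(a)] $(c/t)I\preceq E_t(p)\preceq I$. The map $M$ is $C^3$ near $y=tz_t(p)$, and $E_t(p)^{-1}=I+tDM(y)$.
\item[\rm(b)] $|\ip{DE_t(p)[a]b}b|\le C\norm a\norm b\ip{E_t(p)b}b^{1/2}$ for all $a,b$.
\item[\rm(c)] $E_t(p)$ is $C^1$ in $(t,p)$, and $Rz^*=0$. As $t\to\infty$ and $p\to p^*$, we have $E_t(p)\to E$, $DE_t(p)[z^*]\to ER$ and $t\,\partial_tE_t(p)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $J_t=M(tz_t)$ and $0\preceq E_t\preceq I$. Differentiating (\ref{mono}) gives $tE_t(I-E_t)\succeq\mu(I-E_t)^2$. So the eigenvalues of $E_t$ are at least $\mu/(t+\mu)$. Hence $tz_t$ is a local $C^3$ diffeomorphism, and the chain rule gives $I-E_t=tDM\,E_t$.

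(b) This is Glaeser's inequality. Let $\norm a=\norm b=1$. On a fixed ball, $g=\ip{E_tb}b$ takes values in $[0,1]$ and has bounded second derivatives. Taylor's formula and $g\ge0$ give $|Dg(p)[a]|\le g(p)/s+Cs$ for $0<s\le s_0$, with $s_0$ fixed. Take $s=s_0\sqrt{g(p)}$, or let $s\to0$ if $g(p)=0$.

(c) The map $(t,y)\mapsto(t,M(y)+y/t)$ is a local diffeomorphism, and
\[
E_t(M(y)+y/t)=(I+tDM(y))^{-1}.
\]
This gives the joint regularity. Differentiating in $t$ at fixed $y$ gives
\begin{equation}\label{HJ}
t\,\partial_tE_t=DE_t[z_t]-E_t(I-E_t).
\end{equation}
Let $z_\infty(p)=p-\Pi(p)$ and $E_\infty=Dz_\infty$. The projection is constant along normal rays, so $E_\infty z_\infty=z_\infty$. In particular $Rz^*=0$. Differentiating this identity and using symmetry gives $DE_\infty[z_\infty]=E_\infty-E_\infty^2$. The limits now follow from (\ref{HJ}) and convergence in $C^2$.
\end{proof}

\subsection{The velocity of one trajectory}
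Call a trajectory \emph{trapped} if $\norm{p_k-p^*}\le\delta$ for all $k\ge K$. From now on, $\delta$ is small and $K$ is large. We write $o(1)$ for a scalar, vector or matrix that tends to zero as $\delta\to0$ and $K\to\infty$, uniformly in $k\ge K$ and in the trajectories considered. The constants $c,C$ do not depend on $\delta$ or $K$.

On step $k$, that is, for $t\in[t_k,t_{k+1}]$, put $g=\nabla f(x_{k+\iota})$ and
\[
y(t)=y_k-(t-t_k)g,\qquad x=M(y),\qquad z=y/t,\qquad p=x+z .
\]
A dot denotes $t\,\frac d{dt}$, and $\sigma_k=\log(t_{k+1}/t_k)\le\alpha_k/t_k$. On a trapped trajectory, $p=p^*+o(1)$, $g=-z^*+o(1)$ and $\dot z=-z-g=o(1)$. Put
\[
\xi=\dot x=-tDM(y)g,\qquad n=-\ip g\xi\ge0,\qquad N_k=t_k\ip{DM(y_k)\nabla f(x_k)}{\nabla f(x_k)}.
\]
The values of $\xi$ and $n$ at the endpoints are taken within step $k$. Thus $n(t_{k+\iota})=N_{k+\iota}$. We write $\xi_k=\xi(t_k)$.

\begin{lemma}\label{slow}
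Every trapped trajectory has $\liminf_kN_k=0$. If also $N_K\le\delta$, then on every step $k\ge K$,
\begin{gather}
N_k=o(1),\qquad\norm{\xi_k}\le C\sqrt{t_k},\qquad\dot p=\xi_k+o(1)(1+\norm{\xi_k}),\notag\\
N_{k+1}-N_k\le\sigma_k\big(-c\norm{\xi_k}^2+o(1)\big).\label{Ndec}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Estimates within a step.} These use only $p=p^*+o(1)$ and $g=-z^*+o(1)$. Let $\mathcal E(t)=E_t(p(t))$. By Lemma \ref{geom}(a), $\xi=g-\mathcal E^{-1}g$ and $n=\ip{\mathcal E^{-1}g}g-\norm g^2$. Diagonalizing $\mathcal E$, and using $Rz^*=0$, we get
\begin{equation}\label{basic}
\ip{\mathcal E\xi}\xi\le n,\qquad\norm\xi^2\le Ctn,\qquad\mathcal E\xi=o(1),\qquad E\xi=o(1)(1+\norm\xi).
\end{equation}
Lemma \ref{geom}(c) gives $\dot{\mathcal E}=DE_t[\xi]+o(1)$ and $DE_t[\xi]g=DE_t[g]\xi=(-RE+o(1))\xi$. Lemma \ref{geom}(b) and symmetry give $\norm{DE_t[\xi]\xi}\le C\sqrt n\norm\xi$. Hence
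\[
\norm{\dot{\mathcal E}g}=o(1)(1+\norm\xi),\qquad\norm{\dot{\mathcal E}\xi}\le(C\sqrt n+o(1))\norm\xi .
\]
Now $\dot n=-\ip{\dot{\mathcal E}(g-\xi)}{g-\xi}$ and $\dot\xi=\mathcal E^{-1}\dot{\mathcal E}(g-\xi)$. Therefore
\begin{equation}\label{ndot}
|\dot n|\le C\sqrt n\norm\xi^2+o(1)(1+\norm\xi^2),
\end{equation}
and
\begin{equation}\label{step}
|dn/dt|\le C,\qquad\norm{d\xi/dt}\le C(1+\norm\xi)\qquad\text{as long as }n\le1 .
\end{equation}

\emph{The lower limit.} Let $\Delta x=x_{k+1}-x_k$. By (\ref{mono}), $\mu\norm{\Delta x}^2\le-\alpha_k\ip g{\Delta x}$. For either value of $\iota$ it follows that
\[
f(x_{k+1})-f(x_k)\le\ip g{\Delta x}+C\norm{\Delta x}^2\le\tfrac12\ip g{\Delta x}=-\tfrac12\int_{t_k}^{t_{k+1}}n\,\frac{dt}t .
\]
The values $f(x_k)$ are bounded, so $\liminf_{t\to\infty}n(t)=0$. By (\ref{step}) and $n(t_{k+\iota})=N_{k+\iota}$, we get $\liminf_k N_k=0$.

\emph{One step with small $N_k$.} Suppose $N_k\le\nu$, where the constant $\nu\le\frac14$ is fixed below. Let $\Delta g=\nabla f(x_{k+1})-\nabla f(x_k)$. We claim that $n(t_k)=N_k+o(1)$. For $\iota=0$ the two are equal. For $\iota=1$, compare with the explicit step $\hat x=M(y_k-\alpha_k\nabla f(x_k))$. The estimates (\ref{basic}) and (\ref{step}) apply to that step and give $\norm{\hat x-x_k}\le C\alpha_k/\sqrt{t_k}$. Since $\norm{x_{k+1}-\hat x}\le C\alpha_k\norm{\Delta x}$, we also have $\norm{\Delta x}\le C\alpha_k/\sqrt{t_k}$. Hence
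\[
\big|\sqrt{n(t_k)}-\sqrt{N_k}\big|\le C\sqrt{t_k}\norm{\Delta g}\le C\alpha_k,
\]
which proves the claim.

By (\ref{step}), throughout the step we have $n\le2\nu$ and $\xi=\xi_k+o(1)(1+\norm{\xi_k})$. Integrating $\dot x=\xi$ gives
\[
\Delta g=\sigma_k\big(H\xi_k+o(1)(1+\norm{\xi_k})\big).
\]
At the endpoint $t_{k+1-\iota}$, expand the quadratic form that defines $N_{k+1-\iota}$ around $g$. For both values of $\iota$ this yields
\[
N_{k+1}-N_k=n(t_{k+1})-n(t_k)-2\ip{\Delta g}{\xi(t_{k+1-\iota})}+O(t_k\norm{\Delta g}^2).
\]
By (\ref{ndot}) and $t_k\sigma_k\le\alpha_k$,
\[
N_{k+1}-N_k\le\sigma_k\big(-2\ip{H\xi_k}{\xi_k}+C\sqrt\nu\norm{\xi_k}^2+o(1)(1+\norm{\xi_k}^2)\big).
\]
Since $H$ is positive definite on $\ker E$, we have $\ip{H\xi}\xi\ge c\norm\xi^2-C\norm{E\xi}^2$. Using the last estimate of (\ref{basic}) and fixing $\nu$ small, we obtain (\ref{Ndec}).

\emph{Induction.} Let $\epsilon=o(1)$ be a uniform bound for the error term in (\ref{Ndec}). If $c\norm{\xi_k}^2\ge\epsilon$, then $N_{k+1}\le N_k$. Otherwise $N_k\le C\norm{\xi_k}+o(1)=o(1)$, and $N_{k+1}\le N_k+\epsilon\sigma_k=o(1)$. So, starting from $N_K\le\delta$, we have $N_k\le\max\{\delta,o(1)\}\le\nu$ for all $k\ge K$. All the estimates above therefore hold on every step.
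\end{proof}

\subsection{The difference of two trajectories}
Take two trapped trajectories with $N_K,N_K'\le\delta$. Put
\[
\pi=p-p',\qquad u=z-z',\qquad v=x-x',\qquad e=\ip u\pi .
\]
Then $u=\bar E\pi$ and $v=(I-\bar E)\pi$, where
\[
\bar E=\int_0^1E_t(p'+s\pi)\,ds=E+o(1),\qquad(c/t)I\preceq\bar E\preceq I .
\]
A subscript $k$ denotes the value at $t_k$. Let $\Xi_k=\norm{\xi_k}+\norm{\xi_k'}$ and $m_k^2=\norm{\pi_k}^2+\Xi_k^2e_k$.

\begin{lemma}\label{diff}
For all $k\ge K$,
\begin{align*}
u_{k+1}-u_k&=\sigma_k\big(-A\pi_k+o(1)m_k\big),\\
e_{k+1}-e_k&\le\sigma_k\big(-2\ip{A\pi_k}{\pi_k}+C\,\Xi_k\sqrt{e_k}\,\norm{\pi_k}+o(1)m_k^2\big).
\end{align*}
\end{lemma}
\begin{proof}
On step $k$ we have
\begin{equation}\label{odes}
\dot u=-u-(H+o(1))v_{k+\iota},\qquad\dot\pi=\bar E^{-1}(\dot u-\dot{\bar E}\pi),\qquad\dot e=2\ip{\dot u}\pi-\ip{\dot{\bar E}\pi}\pi .
\end{equation}
By Lemma \ref{slow}, each of $\dot p$ and $\dot p'$ is the sum of a vector of norm at most $2\Xi_k$ and a term $o(1)$. By Lemma \ref{geom}(b),(c) and Jensen's inequality, $\dot{\bar E}=B+o(1)$ for a symmetric matrix $B$ with
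\begin{equation}\label{Bbound}
|\ip{Bb}b|\le C\,\Xi_k\norm b\ip{\bar Eb}b^{1/2}\qquad\text{for all }b .
\end{equation}
Since $\bar E\succeq(c/t)I$, this implies $\norm{\bar E^{-1/2}B\bar E^{-1/2}}\le C\,\Xi_k\sqrt t$. Hence $\norm{\bar E^{-1}B\pi}\le Ct\,\Xi_k\sqrt e$.

Let $\bar m^2$ be the maximum of $\norm\pi^2+\Xi_k^2e$ over the step. From (\ref{odes}) we get $\norm{d\pi/dt}\le C\bar m$ and $|\dot e|\le C\bar m^2$. Since $\Xi_k^2\le Ct$, the second bound gives $\Xi_k^2|de/dt|\le C\bar m^2$. The step has length $\alpha_k=o(1)$, so $\bar m\le2m_k$. Throughout the step, then,
\[
\pi=\pi_k+o(1)m_k,\qquad\Xi_k^2e=\Xi_k^2e_k+o(1)m_k^2 .
\]
In particular $u=E\pi_k+o(1)m_k$ and $v=R\pi_k+o(1)m_k$, so $\dot u=-A\pi_k+o(1)m_k$. Insert these estimates and (\ref{Bbound}) in (\ref{odes}), and integrate with respect to $dt/t$.
\end{proof}

\subsection{End of the proof}
Take $Y,\kappa,\lambda_0,c_0$ and $V$ from Lemma \ref{linear}. For a constant $L$, put
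\[
\omega_k=1+L(N_k+N_k'),\qquad V_k=\ip{Yu_k}{u_k}-\kappa\,\omega_ke_k .
\]
For fixed $L$, Lemma \ref{slow} gives $\omega_k=1+o(1)$ and $\omega_{k+1}-\omega_k\le\sigma_k(-cL\,\Xi_k^2+o(1))$. In particular,
\begin{equation}\label{approx}
V_k=V(\pi_k)+o(1)\norm{\pi_k}^2 .
\end{equation}
Write $\omega_{k+1}e_{k+1}-\omega_ke_k=\omega_{k+1}(e_{k+1}-e_k)+(\omega_{k+1}-\omega_k)e_k$. Lemmas \ref{diff} and \ref{linear} give
\[
\frac{V_{k+1}-V_k}{\sigma_k}\ge2\lambda_0V(\pi_k)+\Big[c_0\norm{\pi_k}^2-\kappa C\,\Xi_k\sqrt{e_k}\,\norm{\pi_k}+\kappa cL\,\Xi_k^2e_k\Big]-o(1)m_k^2 ,
\]
where $c$ and $C$ do not depend on $L$. Fix $L$ so large that the bracket is at least $\frac12c_0m_k^2$. Fix also $\epsilon>0$ such that $V-\epsilon\norm\cdot^2$ still takes a positive value. We can now choose $\delta$ and $K_0$ so that, for every $K\ge K_0$, the error in (\ref{approx}) is at most $\epsilon\norm{\pi_k}^2$ and
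\[
V_{k+1}\ge(1+2\lambda_0\sigma_k)V_k\qquad\text{for all }k\ge K .
\]
The sequence $V_k$ is bounded and $\sum\sigma_k=\infty$. Hence $V_K\le0$, and so $V(\pi_K)\le\epsilon\norm{\pi_K}^2$.

By Lemma \ref{cone}, the values $p_K$ of the trajectories that are trapped from time $K$ and have $N_K\le\delta$ form a null set. Let $W_K$ be its image under the Lipschitz map $t_Kz_{t_K}$, which sends $p_K$ to $y_K$. Then $W_K$ is null. Finally, a trajectory with $\limsup_k\norm{p_k-p^*}<\delta$ is trapped from every sufficiently large time. By Lemma \ref{slow}, it has $N_K\le\delta$ at one of these times $K\ge K_0$. So $y_K\in W_K$, and $x^*$ has a thin stable set. \qed

\end{document}
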